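# Stationary Linear-Quadratic Mean-Field Game with Partial Observation: The Exact Limit for Linear Time-Invariant Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the steady state of a linear-quadratic large-population system whose agents are coupled through the control average and observe their own states in white noise. The agents use linear time-invariant controllers, which may differ and may have any order. If the mean-field strategy makes the population average exponentially unstable, no other choice of such controllers recovers the mean-field prediction. Under a rank condition, the least excess cost and the least Nash gap among profiles of bounded cost converge to the same number $\Delta$, the value of an extremal problem for zero-free analytic functions. For scalar input and output, we determine the form of its solutions and show that none is rational when $0<\Delta<\infty$. For scalar agents with unstable drift, we compute $\Delta$ and prove that, in this regime, the optimal average cost converges at the exact rate $(\log N)^{-2}$.

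**Key words:** Linear-quadratic mean-field game; Partial observation; Control average; $\varepsilon$-Nash equilibrium; Singular inner function.

## 1 Introduction

In a large-population system, each agent has little influence, but the average behavior affects everyone. The mean-field game (MFG) approach of Lasry and Lions [2] and Huang, Caines and Malhamé [3] freezes this average and solves the problem of one agent. It is justified by showing that the resulting decentralized strategies form an $\varepsilon$-Nash equilibrium, with $\varepsilon\to0$ as the number $N$ of agents grows. For linear-quadratic (LQ) models with long-run average cost and state feedback, see [4,5].

In practice, an agent often sees its own state only through noise. MFGs of this type were introduced in [6] and developed in [7,8,9]. The dependence of the observation on the control is treated in [10] for one agent and in [11] for finite-horizon games. Our starting point is the model of Li, Li and Wu [1], in which the control average enters both the dynamics and the cost. On a fixed finite horizon, they obtain a feedback of the Kalman filter with $\varepsilon=O(N^{-1/2})$.

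It is natural to ask whether the method remains valid for a population that operates indefinitely. Control average coupling creates a specific difficulty. Each agent designs its controller for an input matrix $B$, whereas the population average is driven through $B+\widetilde B$. Doyle [12] showed that an optimal output feedback may have an arbitrarily small gain margin, so the average can be unstable. This disqualifies one strategy. It leaves open whether other controllers, possibly heterogeneous and of growing order, can approach the mean-field cost or a Nash equilibrium.

Some ingredients of the answer are classical. For identical controllers, network stability reduces to simultaneous stabilization [13], which for two plants is a zero-free condition [14]. The closest optimization problem known to us is $H^2$ design with stable controllers, studied by Ganesh and Pearson [15]. Atomic singular factors are familiar in extremal problems for non-vanishing functions [16,17]. To our knowledge, these subjects have not been connected with the limit of an $N$-agent game.

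The main contributions are as follows. They concern linear time-invariant controllers, with no restriction on order or symmetry.

- We identify a number $\Delta\in[0,\infty]$ that is an asymptotic lower bound for the excess average cost, and for the Nash gap of profiles with bounded average cost. Under the rank condition (A3), it is the exact limit of both optimal values. Bounded-cost asymptotic Nash equilibria then exist **if and only if** an explicit $2n\times2n$ matrix has no eigenvalue with positive real part (Theorem 3.1).
- For scalar input and output, under (A3) and $0<\Delta<\infty$, every solution of the limiting problem has essential singularities on the imaginary axis (Theorem 2.1). The orders of asymptotically optimal controllers must therefore diverge.
- For scalar agents with unstable drift and coupling only in the dynamics, we find $\Delta$ explicitly. When $0<\Delta<\infty$, the optimal average cost approaches its limit like an explicit constant times $(\log N)^{-2}$ (Theorem 4.1).

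Time invariance is essential. Under controllability and observability, synchronized periodic controllers recover the mean-field cost (Proposition 3.1).

Section 2 formulates the problem and studies its limit. Section 3 contains the $\varepsilon$-Nash analysis. Section 4 treats the scalar example, and Section 5 concludes.

## 2 Stationary LQ MFG with Partial Observation

### 2.1 Preliminaries and Problem Formulation

Let $\mathbb C_+=\{\operatorname{Re}s>0\}$, let $|\cdot|$ be the Frobenius norm, and put $f^\sim(s)=f(-s)^\top$. We write $H^2$ for the Hardy space of matrix functions on $\mathbb C_+$ that are real on $(0,\infty)$. Thus
$$\|f\|^2=\frac1{2\pi}\int|f(i\omega)|^2d\omega,\qquad |f(s)|\le\frac{\|f\|}{\sqrt{2\operatorname{Re}s}}.$$
The stable real rational functions that are strictly proper, respectively proper, form $RH^2$ and $RH^\infty$. For a stationary signal, $\|x\|^2=\mathbb E|x(t)|^2$. Standard facts on Hardy spaces and linear systems are taken from [19,20]. Throughout, $N$ is large, constants $C$ do not depend on $N$, and $\bar u,\bar\Theta,\dots$ denote averages over the agents.

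The state $X_i\in\mathbb R^n$, control $u_i\in\mathbb R^k$ and observation $V_i\in\mathbb R^l$ of agent $i$ satisfy
$$
\begin{aligned}
dX_i&=(AX_i+Bu_i+\widetilde Bm_i)\,dt+\sigma\,dW_i,\qquad m_i=\frac1{N-1}\sum_{j\ne i}u_j,\\
dV_i&=FX_i\,dt+dW_i',
\end{aligned}\tag{1}
$$
where all $W_i,W_i'$ are independent standard Brownian motions. A *controller* for agent $i$ is a system
$$d\xi_i=A_i\xi_i\,dt+B_i\,dV_i,\qquad u_i=C_i\xi_i\tag{2}$$
of any finite order. A profile of $N$ controllers is *stabilizing* if the drift matrix of (1)–(2) is Hurwitz. The cost is
$$\mathcal J_i=\lim_{T\to\infty}\frac1T\,\mathbb E\int_0^T\big[\langle QX_i,X_i\rangle+|u_i-Km_i|^2\big]dt.$$
This is the model of [1] with constant coefficients and long-run average cost. The control weight and the observation noise are normalized to the identity. We assume:

**(A1)** $(A,B)$ is stabilizable, $(A,F)$ is detectable, and $\sigma\sigma^\top>0$.

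**(A2)** $Q>0$ and $I-K$ is invertible.

The next condition is not needed for the lower bounds. It holds for generic coefficients when $k\le\min(l,n)$.

**(A3)** $A$ has no imaginary eigenvalue. For some integer $r\geq1$, the matrix $(s+1)^rF(sI-A)^{-1}\widetilde B$ is finite and has rank $k$ on the whole imaginary axis, including $\infty$.

**Problem (SPO)** Determine the limit of
$$\mathcal V_N=\inf\Big\{\frac1N\sum_i\mathcal J_i:\ \text{the profile is stabilizing}\Big\},$$
and determine how close stabilizing profiles can come to a Nash equilibrium. Here $\inf\emptyset=\infty$.

### 2.2 The Limiting Problem with Partial Observation

Let $P$ and $\Pi$ be the stabilizing solutions of
$$A^\top P+PA-PBB^\top P+Q=0,\qquad A\Pi+\Pi A^\top-\Pi F^\top F\Pi+\sigma\sigma^\top=0,$$
and set
$$L=B^\top P,\qquad\Lambda=\Pi F^\top,\qquad J_0=\operatorname{tr}(Q\Pi)+\operatorname{tr}(\Lambda^\top P\Lambda).$$
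The stationary MFG solution has control average zero. Each agent applies $-L$ to its Kalman filter and pays $J_0$. We derive a different limiting problem in three steps, working in the steady state of a stabilizing profile.

**Step 1: The state decomposition**

Let $e_i$ be the stationary solution of $de_i=(A-\Lambda F)e_i\,dt+\sigma dW_i-\Lambda dW_i'$, and put $w_i\,dt=Fe_i\,dt+dW_i'$. By Kalman filtering theory, the $w_i$ are independent standard white noises. Moreover, $e_i(t)$ has covariance $\Pi$ and is independent of their past.

Put $\alpha=1/(N-1)$ and $B_\alpha=B-\alpha\widetilde B$. Since $m_i=(1+\alpha)\bar u-\alpha u_i$, the process $X_i'=X_i-e_i$ satisfies
$$dX_i'=\big(AX_i'+B_\alpha u_i+(1+\alpha)\widetilde B\bar u+\Lambda w_i\big)dt,\qquad dV_i=(FX_i'+w_i)dt.$$
This closed loop has the original drift matrix and is driven only by the $w_j$. Hence
$$\mathcal J_i=\operatorname{tr}(Q\Pi)+\|z_i\|^2,\qquad z_i=(Q^{1/2}X_i',\ u_i-Km_i).\tag{3}$$

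**Step 2: The cost of departing from the mean-field strategy**

Agent $i$ can compute
$$d\widehat X_i=(A\widehat X_i+B_\alpha u_i+\Lambda\iota_i)dt,\qquad \iota_i\,dt=dV_i-F\widehat X_i\,dt,\qquad v_i=u_i+L\widehat X_i.$$
Then $X_i'-\widehat X_i=(1+\alpha)(sI-A+\Lambda F)^{-1}\widetilde B\bar u$. Consequently,
$$\iota_i=w_i+G_\alpha\bar u,\qquad u_i=M_\alpha\iota_i+D_\alpha v_i,\tag{4}$$
where
$$
\begin{aligned}
G_\alpha&=(1+\alpha)F(sI-A+\Lambda F)^{-1}\widetilde B,\\
M_\alpha&=-L(sI-A+B_\alpha L)^{-1}\Lambda,\\
D_\alpha&=I-L(sI-A+B_\alpha L)^{-1}B_\alpha .
\end{aligned}
$$
The same substitutions give
$$z_i=\mathcal P_\alpha v_i+\mathcal Q_\alpha w_i+\mathcal R_\alpha\bar u,\tag{5}$$
where $\mathcal P_\alpha,\mathcal R_\alpha\in RH^\infty$ and $\mathcal Q_\alpha\in RH^2$ do not depend on the profile. All these functions are Lipschitz in small $\alpha$, in the corresponding norms. We drop the subscript when $\alpha=0$.

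Take $\alpha=0$, $\bar u=0$ and $v_i=\Theta w_i$. Completing the square with $P$ gives $\|z_i\|^2=\operatorname{tr}(\Lambda^\top P\Lambda)+\|v_i\|^2$. By density,
$$\|\mathcal P\Theta+\mathcal Q\|^2=\|\mathcal Q\|^2+\|\Theta\|^2\quad(\Theta\in H^2),\qquad J_0=\operatorname{tr}(Q\Pi)+\|\mathcal Q\|^2.\tag{6}$$

For a stabilizing profile, let $T_{ij},Z_j,U_j,\Theta_j\in RH^2$ be the closed-loop transfer matrices from $w_j$ to $z_i,\bar u,u_j,v_j$, respectively. Write $T_i=(T_{i1},\dots,T_{iN})$ and $Z=(Z_1,\dots,Z_N)$. By (5),
$$\|T_{ii}-\mathcal P\Theta_i-\mathcal Q\|\le C\alpha(1+\|\Theta_i\|)+C\|Z_i\|.\tag{7}$$

**Step 3: The zero-free constraint**

If all agents use $v_i=\Theta\iota_i$, the loop for $\bar u$ in (4) has the limiting return difference
$$\Phi_\Theta=I-(M+D\Theta)G.$$
Let $\mathcal Z=\{\Theta\in H^2:\det\Phi_\Theta\text{ has no zero in }\mathbb C_+\}$.

**Problem (LSPO)** Find $\displaystyle\Delta=\inf_{\Theta\in\mathcal Z}\|\Theta\|^2$.

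The mean-field strategy is $\Theta=0$. Under it, the averaged state and filter have the limiting drift matrix
$$\mathcal A=\begin{pmatrix}A&-(B+\widetilde B)L\\ \Lambda F&A-BL-\Lambda F\end{pmatrix}.$$
The formula for a closed-loop characteristic polynomial gives $\det\Phi_0=\chi_0/\varpi$, where
$$\chi_0=\det(sI-\mathcal A),\qquad\varpi=\det(sI-A+BL)\det(sI-A+\Lambda F).$$

**Lemma 2.1.** Let (A1) and (A2) hold. If $\Delta<\infty$, the infimum is attained. Moreover, $\Delta=0$ if and only if $\mathcal A$ has no eigenvalue in $\mathbb C_+$.

*Proof.* Weak convergence in $H^2$ implies locally uniform convergence, and $\det\Phi_\Theta(s)\to1$ as $s\to+\infty$. By Hurwitz's theorem, $\mathcal Z$ is weakly sequentially closed. So the infimum is attained, and it vanishes exactly when $0\in\mathcal Z$. $\square$

Let $\mathcal Z^\circ$ be the set of $\Theta\in RH^2$ for which $\Phi_\Theta$ is invertible on the closed half-plane $\overline{\mathbb C}_+$.

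**Lemma 2.2.** Let (A1)–(A3) hold. Then $\mathcal Z^\circ$ is dense in $\mathcal Z$.

*Proof.* We first record an approximation fact. If $\Theta'\in H^2$ is continuous on $\overline{\mathbb C}_+$ and vanishes at $\infty$, then it is a limit of elements of $RH^2$ both in $H^2$ and uniformly. Indeed, $\Theta'(\cdot+\eta)\to\Theta'$ in both norms as $\eta\downarrow0$, and the shift by $\eta$ turns $H^2$ approximation into uniform approximation.

Fix $\Theta\in\mathcal Z$. For $\delta>0$ put
$$\Theta^\delta=\Theta(\cdot+\delta),\qquad\Phi^\delta=\Phi_\Theta(\cdot+\delta),\qquad\Psi^\delta=\Phi_{\Theta^\delta}.$$
By (A3), $D^{-1}$ and the left inverse $G^\dagger=(G^\sim G)^{-1}G^\sim$ have no imaginary poles, and $G^\dagger=O(|s|^r)$. Choose a real polynomial $\mathfrak p$, with all zeros in $\mathbb C_+$, that cancels the poles of each in $\mathbb C_+$.

Near the zeros of $\mathfrak p$ we have $\Psi^\delta(\Phi^\delta)^{-1}\to I$. Hermite interpolation therefore gives $\rho_\delta\to0$, in a fixed finite-dimensional subspace of $(s+1)^{-r}RH^2$, such that
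$$E_\delta=\Psi^\delta-(I+\rho_\delta)\Phi^\delta$$
is divisible by $\mathfrak p^2$. Set $\Theta'=\Theta^\delta+D^{-1}E_\delta G^\dagger$. Then $\Theta'$ is analytic on $\overline{\mathbb C}_+$, and $\Phi_{\Theta'}=(I+\rho_\delta)\Phi^\delta$ is invertible there.

The shift changes $G$ by $O(\delta(1+|s|)^{-r-1})$, and changes $D$ and $M$ by $O(\delta(1+|s|)^{-2})$. Hence
$$|E_\delta(s)|\le o(1)\,(1+|s|)^{-r-1}\big(1+|\Theta^\delta(s)|\big).$$
Thus $\Theta'$ vanishes at $\infty$ and tends to $\Theta$ in $H^2$. The approximation fact completes the proof. $\square$

### 2.3 Solutions of the Limiting Problem

**Theorem 2.1.** Let (A1)–(A3) hold, $k=l=1$ and $0<\Delta<\infty$. Every solution $\Theta$ of Problem (LSPO) satisfies
$$\Phi_\Theta(s)=\frac{\chi(s)}{\varpi(s)}\exp\Big(-\sum_{j=1}^{d}\frac{\theta_j}{s-i\omega_j}\Big),\qquad1\le d\le2n,\quad\theta_j>0.\tag{8}$$
Here $\chi$ is a real monic polynomial of degree $2n$ without zeros in $\mathbb C_+$, and the $i\omega_j$ are distinct imaginary zeros of $\chi$. In particular, $\Theta$ is not rational.

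*Proof.* Put $f=\Phi_\Theta$ and $\gamma=DG=b/\varpi$. By (A3), the polynomial $b$ has no imaginary zeros.

*The outer factor.* For $h\in RH^2$ and real $t$, the function $fe^{t\gamma h}$ is zero-free. It corresponds to the parameter $\Theta-f(e^{t\gamma h}-1)/\gamma\in\mathcal Z$. Differentiating the squared norm at $t=0$ gives
$$\langle\Theta,fh\rangle=0\qquad(h\in RH^2).\tag{9}$$
Taking $h=(s+1)^{-j}$, $j\geq1$, shows that the boundary function $g=\Theta^\sim f$ satisfies $g/(s+1)\in H^1$. On the imaginary axis,
$$|f|^2=\Phi_0^\sim f-\gamma^\sim g.$$
After a conformal map to the disc, $f$ and $g$ lie in $H^1$. The right side is thus meromorphic in the disc, of class $H^1$ near the circle, and real on the circle. By Schwarz reflection it is rational, with denominator $\varpi\varpi^\sim$. It equals $1$ at $\infty$, because $f-1\in H^2$.

Spectral factorization now shows that the outer factor of $f$ is $\chi/\varpi$, with $\chi$ as stated. The inner factor is singular, since $f$ is zero-free. Its measure $\nu$ has no mass at $\infty$, since $f(+\infty)=1$. Also $\nu\ne0$. Otherwise $fRH^2$ would be dense by Beurling's theorem, and (9) would give $\Theta=0$.

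*The singular measure.* Suppose $\nu(\mathcal I)>0$ for a compact symmetric set $\mathcal I$ on which $\chi(i\omega)\ne0$. Choose a compact neighborhood $\mathcal I'$ of $\mathcal I$ with the same property. Put
$$\Sigma(s)=\exp\Big(-\int_{\mathcal I}\frac{d\nu(\omega)}{s-i\omega}\Big),\qquad \psi_\delta=\log\Sigma(\cdot+\delta)-\log\Sigma-\rho_\delta .$$
Here $\rho_\delta$ is a real polynomial in $1/(s+1)$, of fixed degree and with coefficients $O(\delta)$. It is chosen so that $\psi_\delta$ vanishes to order $4n+2$ at $\infty$ and is divisible by $bb^\sim$ in $\mathbb C_+$. Away from $i\mathcal I$ we then have $|\psi_\delta|\le C\delta(1+|s|)^{-4n-2}$.

Let $\varphi=\varpi f=\chi_0-b\Theta$ and $\varphi_\delta=\varphi e^{\psi_\delta}$. The function $\varphi_\delta$ is zero-free, and $|\varphi_\delta|\le C|\chi|$ because $\Sigma$ divides the inner factor. Hence $\Theta_\delta=(\chi_0-\varphi_\delta)/b\in\mathcal Z$.

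The function $\chi_0^\sim(\varphi_\delta-\varphi)/(bb^\sim)$ is analytic in $\mathbb C_+$ and is $O((1+|s|)^{-2})$, so its integral over the axis vanishes. Expanding the squares gives
$$
\begin{aligned}
\|\Theta_\delta\|^2-\|\Theta\|^2&=\frac1{2\pi}\int\Big|\frac\chi b\Big|^2\big(e^{2\operatorname{Re}\psi_\delta}-1\big)d\omega\\
&\le C\delta-\frac1C\int_{\mathcal I'}\big(1-|\Sigma(\delta+i\omega)|^2\big)d\omega .
\end{aligned}\tag{10}
$$
Let $(\phi_j)$ be an orthonormal basis of the complex space $H^2\ominus\Sigma H^2$. This space is infinite-dimensional, because $\Sigma$ is not a finite Blaschke product. Its reproducing kernel gives
$$\frac{1-|\Sigma(\delta+i\omega)|^2}{2\delta}=\sum_j|\phi_j(\delta+i\omega)|^2.$$
The integral of this expression over $\mathbb R$ tends to infinity as $\delta\to0$, while the part outside $\mathcal I'$ stays bounded. So (10) is negative for small $\delta$, contradicting optimality. Thus $\nu$ is carried by the imaginary zeros of $\chi$, which proves (8). $\square$

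## 3 $\varepsilon$-Nash Equilibrium Analysis

**Definition 3.1.** For a stabilizing profile, the *gap* of agent $i$ is $\mathcal J_i-\inf\mathcal J_i'$. The infimum is over replacements of its controller (2) that keep the profile stabilizing. The profile is an *$\varepsilon$-Nash equilibrium* if all gaps are at most $\varepsilon$. For $J<\infty$, let $\varepsilon_N(J)$ be the infimum of such $\varepsilon$ over profiles with average cost at most $J$.

The other agents keep their controllers, so their actions react to a deviation. Allowing more general deviations could only increase the gaps.

**Lemma 3.1.** Let (A1) and (A2) hold, and let $\Theta\in\mathcal Z^\circ$. For large $N$, the profile $v_i=\Theta\iota_i$ is stabilizing. Its costs are $J_0+\|\Theta\|^2+O(N^{-1/2})$, and its gaps are at most $\|\Theta\|^2+O(N^{-1/2})$.

*Proof.* Put $Y=M_\alpha+D_\alpha\Theta$. With $\bar u$ regarded as an input, the system is stable. Closing this loop multiplies its characteristic polynomial by $\det(I-YG_\alpha)$, which converges uniformly on $\overline{\mathbb C}_+$ to $\det\Phi_\Theta$. The profile is therefore stabilizing, and $\bar u=(I-YG_\alpha)^{-1}Y\bar w$ has norm $O(N^{-1/2})$. The cost follows from (3)–(6).

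Suppose agent $i$ deviates without increasing its cost. Summing (4) over the other agents gives
$$N(I-YG)\bar u=u_i+Y\sum_{j\ne i}w_j .$$
Thus $\|\bar u\|\le C(N^{-1/2}+\|u_i\|/N)$, while the cost bound gives $\|u_i\|+\|v_i\|\le C(1+\|\bar u\|)$. Hence $\|Z_i\|=O(N^{-1/2})$ and $\|\Theta_i\|\le C$. By (6) and (7), the new cost is at least $J_0-O(N^{-1/2})$. $\square$

For the converse, individual loops may be unstable and the population may be arbitrarily close to instability. We need an estimate that is independent of the dimension. Its proof uses a form of Carleman's determinant inequality. Let $d\varrho=d\omega/(\pi(1+\omega^2))$ be the Poisson measure at $s=1$.

**Lemma 3.2.** Let $\zeta\in RH^2$ be square, of any size, with $\|\zeta\|\le c_0$ and $c_0>0$. Then
$$\int\log^+\big|(I+\zeta(i\omega))^{-1}\big|_{\rm op}\,d\varrho\le C(c_0).$$

*Proof.* Put $\phi=\log|\det(I+\zeta)|-\operatorname{Re}\operatorname{tr}\zeta$, and let $s_j$ be the singular values of $I+\zeta$. Then
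$$\tfrac12|\zeta|^2-\phi=\tfrac12\sum_j(s_j^2-1-2\log s_j)\ge\log^+|(I+\zeta)^{-1}|_{\rm op}-\tfrac12,$$
because every summand is nonnegative. At $s=2c_0^2$ we have $|\zeta|\le\frac12$, so $\phi\ge-\frac14$ there. The function $\phi$ is subharmonic and bounded above, so its Poisson integral at that point is at least $-\frac14$. The Poisson integral of $|\zeta|^2$ there is at most $1$. Finally, this Poisson measure is comparable to $\varrho$. $\square$

**Lemma 3.3.** Let (A1) and (A2) hold. Consider stabilizing profiles with $N\to\infty$ and bounded average cost. Then $\int|Z|\,d\varrho\to0$, and $Z\to0$ locally uniformly in $\mathbb C_+$. Along a subsequence, $\bar\Theta$ converges weakly to some $\Theta\in\mathcal Z$.

*Proof.* We have $u_i-Km_i=(I+\alpha K)(u_i-\bar u)+(I-K)\bar u$. By (A2), the averages of $\|u_i\|^2$, $\|X_i'\|^2$ and hence $\|v_i\|^2$ are bounded. Since $\|Z\|=\|\bar u\|$,
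$$\|Z\|^2+\frac1N\sum_j\big(\|U_j\|^2+\|\Theta_j\|^2\big)\le C.\tag{11}$$
From (4), $U_j=M_\alpha(I+G_\alpha Z_j)+D_\alpha\Theta_j$. Therefore
$$\|\bar U-M-D\bar\Theta\|=O(N^{-1/2}).\tag{12}$$

Each controller can be written as $u_j=Y_j\iota_j$, where $Y_j$ is strictly proper, possibly unstable, and has state $(\widehat X_j,\xi_j)$. Put $S=(I-\bar YG_\alpha)^{-1}$. Solving (4) gives
$$Z_j=\frac1NSY_j,\qquad U_j=Y_j(I+G_\alpha Z_j),\qquad S=I+\sum_jZ_jG_\alpha .\tag{13}$$
In particular, $S$ is stable. Eliminating $Y_j$ gives $SU_j=NZ_j(I+G_\alpha Z_j)$. Summing over $j$, we obtain
$$S\,(I-\bar UG_\alpha)=\Omega,\qquad \Omega:=I-\sum_j(Z_jG_\alpha)^2.\tag{14}$$
On the imaginary axis, these identities imply
$$\sqrt N\,|Z|\le C(1+|Z|^2)\,\big|(I-\bar UG_\alpha)^{-1}\big|_{\rm op}\Big(\frac1N\sum_j|U_j|^2\Big)^{1/2}\max_j\big|(I+G_\alpha Z_j)^{-1}\big|_{\rm op}.$$
Apply Lemma 3.2 to $-\bar UG_\alpha$ and to the block diagonal matrix with blocks $G_\alpha Z_j$. Together with (11), this shows that every factor on the right is bounded in $\varrho$-probability. Thus $|Z|\to0$ in probability, and by (11) also in $L^1(\varrho)$. The Poisson formula gives locally uniform convergence.

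It follows that $\Omega\to I$ locally uniformly. Since $S$ is analytic, (14) shows that $\det(I-\bar UG_\alpha)$ is eventually zero-free on each compact subset of $\mathbb C_+$. By (12) and Hurwitz's theorem, every weak limit of $\bar\Theta$ lies in $\mathcal Z$. $\square$

An agent cannot simply switch to the mean-field strategy, since this may destabilize the population. The next proof constructs a deviation that is attenuated at the frequencies where the population is sensitive.

**Lemma 3.4.** Along the subsequence of Lemma 3.3, the lower limit of the average gap is at least $\|\Theta\|^2$.

*Proof.* Let agent $i$ inject a signal $x$ as follows. It adds $D_\alpha x$ to its control, and it subtracts $F(sI-A+B_\alpha L)^{-1}B_\alpha x$ from the measurement fed to its original controller. Both filters are stable. The result is
$$u_i=Y_i\iota_i+D_\alpha x,\qquad v_i=\Upsilon_i\iota_i+x,\qquad\Upsilon_i:=D_\alpha^{-1}(Y_i-M_\alpha).$$
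The average $\bar u$ changes by $SD_\alpha x/N$. By (5), the transfer matrix from $x$ to $z_i$ is
$$H_i=\mathcal P_\alpha+\frac1N(\mathcal P_\alpha\Upsilon_iG_\alpha+\mathcal R_\alpha)SD_\alpha .$$
On the other hand, (5) and (13) give
$$\sum_jT_{ij}G_\alpha=\mathcal P_\alpha\Upsilon_iG_\alpha S+\mathcal Q_\alpha G_\alpha+\mathcal R_\alpha(S-I).$$
Combining the two formulas, on the axis we have
$$|H_i-\mathcal P|\le C(\alpha+a_i),\qquad a_i:=|T_i|/\sqrt N.\tag{15}$$

Let $h_i\in RH^\infty$ be the scalar outer function with
$$|h_i|^{-2}=(1+a_i^2)(1+|Z|^2),\qquad h_i(1)>0.$$
Fix $\Xi\in RH^2$, and let the agent choose
$$x=h_i\,\Xi\,\iota_i^0,\qquad\iota_i^0:=\iota_i-\frac1NG_\alpha SD_\alpha x.$$
This defines a controller of the form (2). All added filters are stable, and the transfer matrix from $x$ to $\iota_i^0$ is zero. Closing this loop therefore leaves the characteristic polynomial unchanged, and the new profile is stabilizing.

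Let $E_i$ be the matrix that selects $w_i$. The new transfer matrix to $z_i$ is
$$T_i'=T_i+H_ih_i\Xi(E_i+G_\alpha Z).$$
Note that $|h_i|^2(a_i^2+|Z|^2+a_i^2|Z|^2)=1-|h_i|^2$ and $|\Xi|^2\le C/(1+\omega^2)$. Hence (15) gives
$$\|T_i'-T_i-\mathcal P\Xi E_i\|^2\le C\alpha^2+C\int\big(|1-h_i|^2+1-|h_i|^2\big)d\varrho .$$
The integral equals
$$2-2h_i(1)\le-2\log h_i(1)\le\int(a_i^2+|Z|)\,d\varrho .$$
Its average over $i$ tends to zero, by the cost bound and Lemma 3.3. Using (7), (11) and the polarized form of (6), we conclude that
$$\frac1N\sum_i\big(\|T_i\|^2-\|T_i'\|^2\big)=-2\langle\bar\Theta,\Xi\rangle-\|\Xi\|^2+o(1).$$
Let $N\to\infty$, and then let $\Xi\to-\Theta$ in $H^2$. $\square$

We can now prove the main theorem.

**Theorem 3.1.** Let (A1) and (A2) hold.

(i) For every $J<\infty$,
$$\liminf_{N\to\infty}\mathcal V_N\ge J_0+\Delta,\qquad\liminf_{N\to\infty}\varepsilon_N(J)\ge\Delta .$$

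(ii) If in addition (A3) holds or $\mathcal A$ is Hurwitz, then
$$\lim_{N\to\infty}\mathcal V_N=J_0+\Delta,\qquad\lim_{N\to\infty}\varepsilon_N(J)=\Delta\quad\text{for every finite }J>J_0+\Delta .$$

In particular, under (A1)–(A3), $\varepsilon$-Nash equilibria with bounded average cost and $\varepsilon\to0$ as $N\to\infty$ exist if and only if $\mathcal A$ has no eigenvalue with positive real part.

*Proof.* For profiles of bounded average cost, (3), (6), (7) and (11) give
$$\frac1N\sum_i\mathcal J_i=J_0+\frac1N\sum_i\|\Theta_i\|^2+\frac1N\sum_{i\ne j}\|T_{ij}\|^2+O(N^{-1/2}).\tag{16}$$
The second term is at least $\|\bar\Theta\|^2$. Lemmas 3.3 and 3.4, applied along arbitrary subsequences, prove (i). If $\Delta=\infty$, Lemma 3.3 shows that no sequence of bounded average cost exists.

Part (ii) follows from Lemmas 2.2 and 3.1; if $\mathcal A$ is Hurwitz, use $0\in\mathcal Z^\circ$. The last assertion follows from Lemma 2.1. $\square$

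**Corollary 3.1.** Under the hypotheses of Theorem 2.1, consider profiles whose average cost tends to $J_0+\Delta$. For every fixed bound, the fraction of agents whose controller order is below that bound tends to zero.

*Proof.* Suppose not, and pass to a subsequence as in Lemma 3.3. By (16), $\Theta$ solves Problem (LSPO) and $N^{-1}\sum_i\|\Theta_i-\Theta\|^2\to0$. Choose agents $i=i_N$ of bounded order with $\Theta_i\to\Theta$. Then $Y_i=U_i(1+G_\alpha Z_i)^{-1}$ has bounded degree and converges locally uniformly to $M+D\Theta$. This limit is therefore rational, which contradicts Theorem 2.1. $\square$

**Remark 3.1.** Arbitrarily weak coupling can give $\Delta>0$. Let $\widetilde B=\kappa B$ with $\kappa>0$, and take Doyle's example [12]:
$$A=\begin{pmatrix}1&1\\0&1\end{pmatrix},\quad B=\begin{pmatrix}0\\1\end{pmatrix},\quad F=(1\ \ 0),\quad Q=\sigma\sigma^\top=q\begin{pmatrix}1&1\\1&1\end{pmatrix}.$$
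Here $L=\Lambda^\top=g\,(1\ \ 1)$ with $g=2+\sqrt{4+q}$, and $\chi_0(0)=1-\kappa g^2$. For large $q$, the matrix $\mathcal A$ has a positive eigenvalue. This persists after adding a small multiple of $I$ to $Q$ and $\sigma\sigma^\top$, and then (A1)–(A3) hold with $K=0$.

The instability is caused by partial observation. Under the state feedback $u_i=-LX_i$, the average has drift $A-(1+\kappa)BL$, which is Hurwitz for all $\kappa\ge-\frac12$ by the Riccati equation.

The next result uses the classical idea of periodic compensation [18].

**Proposition 3.1.** Let (A1) and (A2) hold, let $(A,B+\widetilde B)$ be controllable, and let $(A,F)$ be observable. Then identical, synchronized, periodic linear controllers achieve the average cost $J_0+O(1/\log N)$.

*Proof.* In each cycle of length $\tau$, every agent proceeds as follows.

1. On $[0,\tau-2]$, it uses the mean-field strategy, with its filter started at zero.
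2. On $[\tau-2,\tau-1]$, it applies no control and forms a linear estimate of $X_i(\tau-1)$ that is exact in the absence of noise.
3. On $[\tau-1,\tau]$, it applies an input, linear in this estimate, that steers the estimate to zero for the pair $(A,B+\widetilde B)$.

The averages and the deviations from the averages decouple, and their costs add. The noise-free cycle map of the averages is zero, so they contribute $O(e^{C\tau}/N)$. The deviations have input matrix $B_\alpha$ and are uniformly exponentially stable in the first phase. For large $\tau$, their cycle map is a contraction and their cost is $J_0+O(1/\tau+1/N)$. Take $\tau=(\log N)/(2C)$. $\square$

## 4 An Illustrative Example

We consider a stationary variant of the cash management model in [1]:
$$dX_i=(aX_i+u_i+\kappa m_i)dt+\sigma dW_i,\qquad dV_i=X_i\,dt+dW_i',$$
with running cost $qX_i^2+u_i^2$ and $a,q,\sigma>0$. Here $a$ is the interest rate. A negative $\kappa$ means that capital injected by competitors drains the cash of firm $i$. Put
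$$\lambda_1=\sqrt{a^2+q},\qquad\lambda_2=\sqrt{a^2+\sigma^2},\qquad\beta=\lambda_1+\lambda_2,$$
$$\kappa_c=-\frac{\lambda_1\lambda_2}{(a+\lambda_1)(a+\lambda_2)},\qquad c=(\kappa_c-\kappa)(a+\lambda_1)(a+\lambda_2).$$
Then $L=a+\lambda_1$, $\Lambda=a+\lambda_2$, $\varpi=(s+\lambda_1)(s+\lambda_2)$, and
$$\varphi_\Theta:=\varpi\Phi_\Theta=\chi_0-\kappa(s-a)\Theta,\qquad\chi_0=s^2+\beta s-c.\tag{17}$$

If $\kappa\ge\kappa_c$, then $\Delta=0$ by Lemma 2.1. If $\kappa\le-1$, then $\varphi_\Theta(a)=(1+\kappa)L\Lambda\le0$. So $\varphi_\Theta$ always has a positive zero, and $\Delta=\infty$.

From now on let $-1<\kappa<\kappa_c$, which means $0<c<a^2+\beta a$. Define $\theta>0$ and $\nu$ by
$$c=\int_0^\theta(\beta+t)e^{-t/a}dt,\qquad\nu=\beta+\theta,$$
and put
$$\varphi_*(s)=s(s+\nu)e^{-\theta/s}.$$
These choices give $\varphi_*(a)=\chi_0(a)$ and $\varphi_*-\chi_0=O(1)$ at $\infty$. Hence $\varphi_*=\varphi_{\Theta_*}$ for some $\Theta_*\in\mathcal Z$. We also write
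$$p(\omega)=|\varphi_*(i\omega)|^2=\omega^2(\omega^2+\nu^2),\qquad d\mu=\frac{d\omega}{2\pi(a^2+\omega^2)}.$$

**Lemma 4.1.** Let $\Theta\in H^2$ be continuous on $\overline{\mathbb C}_+$ and $O(1/s)$ at $\infty$. Suppose either that $\varphi=\varphi_\Theta$ is zero-free on $\overline{\mathbb C}_+$, or that $\Theta$ is rational and all zeros $z\in\mathbb C_+$ of $\varphi$ have $\operatorname{Re}z<a/2$. Define $y$ by $|\varphi(i\omega)|^2=pe^{-y}$. Then
$$\kappa^2\big(\|\Theta\|^2-\|\Theta_*\|^2\big)=\int p\,(e^{-y}-1+y)\,d\mu+\mathcal E,\tag{18}$$
$$\int y\,d\mu=\frac\theta{a^2}+O\Big(\sum_z\operatorname{Re}z\Big).\tag{19}$$
Here $\mathcal E\ge-C\sum_z(\operatorname{Re}z)^3$, and $\mathcal E=0$ if there are no such zeros.

*Proof.* Formula (19) is the Poisson–Jensen formula at $s=a$ for $\varphi/(s(s+\nu))$.

For (18), cut $\mathbb C_+$ along the segments $[i\operatorname{Im}z,z]$. On the remaining domain, $\psi=\log(\varphi/\varphi_*)$ has a branch with $\psi(a)=0$ and $\psi=O(s^{-2})$ at $\infty$. Put
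$$R=\frac{\varphi_*\varphi_*^\sim}{a^2-s^2}=\frac{s^2(s^2-\nu^2)}{a^2-s^2},\qquad\Gamma=R\psi-\frac{\chi_0^\sim(\varphi-\varphi_*)}{a^2-s^2}.$$
The function $\Gamma$ is analytic at $a$ and bounded near $0$. It is $O(s^{-2})$ at $\infty$, since its numerator is $\varphi_*\psi(\varphi_*^\sim-\chi_0^\sim)+O(1)$. Cauchy's theorem gives
$$\frac1{2\pi}\int\Gamma(i\omega)d\omega=\sum_z\int_{i\operatorname{Im}z}^zR(s)\,ds.$$
Expanding $|\chi_0-\varphi|^2-|\chi_0-\varphi_*|^2$ and using $2\operatorname{Re}\psi=-y$ yields (18), with $\mathcal E$ equal to twice the real part of this sum.

On the axis, $R\ge0$ and $R'$ is purely imaginary. Also, $R''$ is bounded for $0\le\operatorname{Re}s\le a/2$. Thus $\operatorname{Re}R(s)\ge-C(\operatorname{Re}s)^2$ in this strip, which bounds $\mathcal E$. $\square$

**Theorem 4.1.** Let $-1<\kappa<\kappa_c$. Then
$$\kappa^2\Delta=\frac{\nu^3-\beta^3}3-\frac{a(\nu^2-\beta^2)}2+(a-\beta)c-\frac{c^2}{2a},\tag{20}$$
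and, with the infimum taken over all stabilizing profiles,
$$\mathcal V_N=J_0+\Delta+\frac{\pi^2\nu^2\theta^3}{3a^2\kappa^2}\cdot\frac{1+o(1)}{(\log N)^2}.\tag{21}$$

*Proof.* By (18) and Lemma 2.2, $\Delta=\|\Theta_*\|^2$. The function
$$\frac{\frac12(\chi_0\chi_0^\sim+\varphi_*\varphi_*^\sim)-\chi_0^\sim\varphi_*}{a^2-s^2}$$
has real part $\frac12\kappa^2|\Theta_*|^2$ on the axis. Its only possible pole in $\mathbb C_+$ is $a$, with residue $r_a$, and it equals $r_\infty/s+O(s^{-2})$ at $\infty$, where
$$r_a=\frac{c^2-a^2(2c+\beta^2-\nu^2)}{4a},\qquad r_\infty=\frac{\nu^3-\beta^3}3-\beta c.$$
Closing the contour gives $\kappa^2\Delta=r_\infty-2r_a$, which is (20).

Put $\ell=\log N$. Below we use (17) with $\beta,c,\kappa$ perturbed by $O(N^{-1/2})$, keeping the same notation. This changes $\theta,\nu,\Delta$ by $O(N^{-1/2})$, and the estimates are locally uniform in these parameters.

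*Upper bound.* Let all agents use $v_i=\Theta\iota_i$, and put $Y=M_\alpha+D_\alpha\Theta$. Up to a stable denominator, $1/S=1-YG_\alpha$ has the form (17), with parameters perturbed by $O(1/N)$.

Let $\eta=\ell^6/N$. Choose a smooth even cut-off $0\le g_0\le1$ that equals $1$ on $[-1,1]$ and vanishes outside $[-1-1/\ell,1+1/\ell]$. Set
$$y_0(\omega)=g_0(\omega/\delta)\log(p/\eta).$$
For $\delta$ of order $1/\ell$, we have $\int y_0\,d\omega=(2+o(1))\delta\ell$. We can therefore choose $\delta=(\pi\theta+o(1))/\ell$ so that this integral equals $2\pi\theta$. Then $\int y_0\,d\mu=\theta/a^2+O(\delta^2)$.

Add to $y_0$ two fixed smooth even bumps, supported in $1<|\omega|<2$ and $3<|\omega|<4$, with coefficients $O(\delta^2)$. The coefficients can be chosen so that the sum $y$ satisfies
$$\int y\,d\omega=2\pi\theta,\qquad\int y\,d\mu=\theta/a^2.$$
Define
$$\varphi(s)=s(s+\nu)\exp\Big(-\frac1{2\pi}\int\frac{y(\omega)\,d\omega}{s-i\omega}\Big).$$
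Its squared boundary modulus $pe^{-y}$ is smooth and at least $\eta(1+\omega^4)/C$. So $\varphi$ is continuous and zero-free on $\overline{\mathbb C}_+$. The two constraints give $\varphi-\chi_0=O(1)$ and $\varphi(a)=\chi_0(a)$. Hence $\varphi=\varphi_\Theta$ with $\Theta$ as in Lemma 4.1.

On the support of $y_0$, the integrand in (18) is at most $\eta+p\ell$. The bumps contribute $O(\delta^4)$. Thus
$$\kappa^2(\|\Theta\|^2-\Delta)\le(1+o(1))\frac{\nu^2\delta^3\ell}{3\pi a^2}=(1+o(1))\frac{\pi^2\nu^2\theta^3}{3a^2\ell^2}.$$
By the approximation fact in Lemma 2.2, we may take $\Theta$ rational. The profile is then stabilizing, and $\sup|S|\le C\eta^{-1/2}$. Since $\bar u=SY\bar w$ and $\iota_i=w_i+(S-1)\bar w$,
$$\|\bar u\|+\|v_i-\Theta w_i\|=O\big((N\eta)^{-1/2}\big)=O(\ell^{-3}).$$
By (5) and (6), the cost is $J_0+\|\Theta\|^2+O(\ell^{-3})$.

*Lower bound.* Take profiles with average cost at most $\mathcal V_N+1/N$, and put $x_N=\|Z\|^2$. Since $u_i$ is a component of $z_i$,
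$$\|Z_j\|^2\le\frac2{N^2}\|U_j\|^2+\frac2N\sum_{i\ne j}\|T_{ij}\|^2.$$
So (16) gives
$$\mathcal V_N\ge J_0+\|\bar\Theta\|^2+\tfrac12x_N-O(N^{-1/2}).\tag{22}$$
Theorem 3.1 and Lemma 3.3 now imply $x_N\to0$.

Let $\varphi=\varpi(1-\bar UG_\alpha)$. By (12), $\varphi=\varphi_{\bar\Theta}+(s+\lambda_1)E$ with $E\in RH^2$ and $\|E\|=O(N^{-1/2})$. Divide the last term by $s-a$, with remainder. This shows that $\varphi$ has the form (17), with $c$ perturbed by $O(N^{-1/2})$ and a rational parameter $\Theta$ such that $\|\Theta-\bar\Theta\|=O(N^{-1/2})$.

By (14), $S\varphi=\varpi\Omega$. The zeros of $\varphi$ in $\mathbb C_+$ are therefore zeros of $\Omega$. Since $\Omega$ is stable and equals $1+O(s^{-2})$, Bode's integral formula states that $\frac1{2\pi}\int\log|\Omega|\,d\omega$ is the sum of the real parts of its zeros in $\mathbb C_+$. Hence
$$\sum_z\operatorname{Re}z+\frac1{2\pi}\int\log^-|\Omega|\,d\omega\le\frac1{2\pi}\int\log^+|\Omega|\,d\omega\le Cx_N .$$
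In particular, Lemma 4.1 applies.

On $[-1,1]$ we have $e^y\le C|S|^2/|\Omega|^2$, and (13) gives $\int_{-1}^1|S|^2d\omega\le CN$. With $\ell'=\ell+\log\ell$, it follows that
$$\int_{-1}^1(y-\ell')^+d\omega\le\int_{-1}^1\big(C|S|^2e^{-\ell'}+2\log^-|\Omega|\big)d\omega\le C(\ell^{-1}+x_N).$$

Put $\delta=\pi\theta/\ell$ and $t=\nu^2\delta^2$. Then
$$p(e^{-y}-1+y)-ty\ \ge\ \begin{cases}-t^2/p,&p>t,\\ -t-(t-p)\ell'-t(y-\ell')^+,&p\le t.\end{cases}$$
The first case follows by minimizing over $y$, and the second by dropping $pe^{-y}$. Moreover,
$$\{p\le t\}\subset[-\delta,\delta],\qquad\int(t-p)^+d\omega\le\tfrac43t\delta,\qquad\int_{p>t}\frac{t^2}p\,d\omega=O(t\delta).$$
Integrating the pointwise bound and using (18) and (19), we obtain
$$\kappa^2(\|\Theta\|^2-\Delta)\ge\frac{t\theta}{a^2}-\frac{2t\delta\ell'}{3\pi a^2}-Ct(\ell^{-1}+x_N)-Cx_N^3 .$$
The first two terms sum to $(1+o(1))\pi^2\nu^2\theta^3/(3a^2\ell^2)$. The terms containing $x_N$ are absorbed by $\frac12x_N$ in (22). This proves (21). $\square$

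**Remark 4.1.** Expanding (20) in $\theta$ gives $\Delta\sim c^3/(3a^2\beta\kappa^2)$ as $\kappa\uparrow\kappa_c$. The limiting cost and the limiting Nash gap therefore undergo a third-order transition at $\kappa_c$.

## 5 Conclusions

For partially observed populations with control average coupling and linear time-invariant controllers, stability of the average survives the limit $N\to\infty$ as a zero-free constraint. Under (A1)–(A3), its price $\Delta$ is both the limiting excess cost and the limiting Nash gap among profiles of bounded cost. The usual MFG prediction is recovered exactly when $\mathcal A$ has no eigenvalue with positive real part. We have not determined whether equilibria with diverging costs exist when $\Delta>0$, or the rate of convergence beyond the scalar model.
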